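# A short proof of the joint strong approximation for the weighted bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Albertus and Berthet that couples an empirical process and $b_n$ weighted bootstrap replicates with independent Brownian bridges. The hypotheses are theirs. The weights are bounded and nonnegative, with mean and variance one given the data. The class of functions is uniformly bounded and pointwise measurable, and has either uniform covering numbers $O(\varepsilon^{-\nu_0})$ or bracketing entropy $O(\varepsilon^{-2r_0})$, $r_0<1$. No strong approximation theorem is quoted. Each replicate is coupled separately with a bridge that is independent of the sample, so $b_n$ enters only through a union bound. The proof also gives the sequential form of the theorem and allows any polynomial growth of $b_n$. In the covering case it improves the exponent of the rate from $1/(2+5\nu_0)$ to $1/(2+\nu_0)$.

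*Keywords:* weighted bootstrap, strong approximation, martingale embedding, empirical processes.

*MSC Classification:* 62G09, 60F17, 60G44.

## Contents

1. Introduction
2. Main results
3. Proofs

## 1 Introduction

### 1.1 The weighted bootstrap

**Presentation.** Let $X_1,X_2,\dots$ be independent with law $P$ on a measurable space $(\mathcal X,\mathcal A)$, and write $\mathbb P_n=n^{-1}\sum_{i\le n}\delta_{X_i}$. The weighted bootstrap imitates the fluctuations of $\mathbb P_n$ around $P$ by giving random weights to the observations. In practice the weights are drawn many times, so one needs to control all the replicates together with the original sample.

**The processes.** The weights may depend on the data. We are given a probability kernel $P^{(Z|X=x)}$ such that

$$\mathbb E(Z|X=x)=\operatorname{Var}(Z|X=x)=1,\qquad 0\le Z\le M_Z<\infty\quad a.s. \tag{1.1}$$

Given the sample, the weights $Z_{i,j}$, $i,j\ge1$, are independent, and $Z_{i,j}$ has law $P^{(Z|X=X_i)}$. The $j$-th replicate is

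$$\mathbb P^*_{n,j}=\frac1{T_{n,j}}\sum_{i\le n}Z_{i,j}\delta_{X_i},\qquad T_{n,j}=\sum_{i\le n}Z_{i,j},$$

with $\mathbb P^*_{n,j}=\mathbb P_n$ if $T_{n,j}=0$. This is the normalization of [1, (4.2)]. We reserve the index $j=0$ for the sample and set

$$\alpha_{n,0}=\sqrt n(\mathbb P_n-P),\qquad \alpha_{n,j}=\sqrt n(\mathbb P^*_{n,j}-\mathbb P_n),\quad j\ge1 .$$

These processes are indexed by a class of functions $\mathcal F$.

### 1.2 Earlier work

**Weak convergence.** The central limit theorem over a class $\mathcal F$ is due to Giné and Zinn [14] for Efron's bootstrap and to Præstgaard and Wellner [18] for exchangeable weights. These results carry no rate.

**About rates.** For distribution functions on the line, Alvarez-Andrade and Bouzebda [2] obtained a bootstrap version of the Komlós–Major–Tusnády approximation [16]. Albertus and Berthet [1] considered general classes and data dependent weights. Their main result, [1, Theorem 2.2], approximates $\alpha_{n,0},\dots,\alpha_{n,b_n}$ by independent bridges outside an event of probability $n^{-\theta}$, for any $\theta>0$ and $b_n=o(n^{1/5})$. It is restated in (2.3) below.

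**The known proof.** In [1] all the replicates are gathered into one empirical process on $\mathcal X\times\mathbb R^{b_n}$, indexed by an enlarged class. The strong approximation of Berthet and Mason [4] is applied to this process. That result rests in turn on a deep Prokhorov distance estimate of Zaitsev and on the Strassen–Dudley theorem, see [4, (1.1)]. Because the enlarged class changes with $n$, the dependence on $b_n$ has to be followed through the proof of [4].

**Other couplings.** Cattaneo, Masini and Underwood [5] couple bootstrap processes by Yurinskii's more elementary method. The failure probability in their vector bounds decays like a power of the threshold, so these bounds do not reach $n^{-\theta}$ for all $\theta$ at a fixed rate. The same obstacle affects the mean square bounds of Eldan, Mikulincer and Zhai [11], their sequential version [17], and the recent refinements [12, 19].

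### 1.3 A conditional approach

**The method.** Given the sample, the replicates are independent. If each one is coupled with a bridge that is *independent of the sample*, these bridges are therefore mutually independent, and only one replicate has to be studied.

Such a bridge is easy to produce. We write a sum of vectors as $\int A_t^{1/2}dW_t$, where the Brownian motion $W$ starts after the sample has been revealed, and we replace $A_t$ by its mean. The matrix Bernstein inequality bounds the error. This argument, given in full in Section 3.2, takes the place of the theorems of Zaitsev and Strassen–Dudley. No class depending on $b_n$ appears. The passage from vectors to processes needs only Talagrand's inequality and standard entropy bounds, as in [4].

**Sources.** Replacing $A_t$ by its mean is the idea of Eldan, Mikulincer and Zhai [11]. We condition at time zero, and we estimate the error in operator norm and in every $L^p$, where they use the trace and $L^2$. Our embedding is a vector form of the binary splitting of Dubins [7]. Applying the matrix Bernstein inequality to a regularized covariance is a familiar step in the analysis of ridge regression.

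Bootstrap couplings whose target is independent of the data appear in [5, 6]. The reduction to a finite net follows [4, 9]. Dyadic intervals go back to [16] in this subject, and our way of encoding partial sums with them is the binary tree device used for instance in [10].

**Organization.** Section 2 contains the statements and Section 3 the proofs. We do not treat the raking-ratio variants or the statistical applications in [1].

## 2 Main results

### 2.1 The class $\mathcal F$

The functions in $\mathcal F$ are measurable and bounded by a constant $M_{\mathcal F}$. Each is a pointwise limit of a sequence from a fixed countable subclass $\tilde{\mathcal F}$. Let $d_Q$ be the $L^2(Q)$ distance, and let $N$ and $N_{[\,]}$ denote covering and bracketing numbers. We assume one of the following for $0<\varepsilon\le1$.

**Hypothesis (VC).** *For some $c_0,\nu_0>0$ and every probability measure $Q$, $N(\mathcal F,\varepsilon,d_Q)\le c_0\varepsilon^{-\nu_0}$.*

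**Hypothesis (BR).** *For some $b_0>0$ and $0<r_0<1$, $\log N_{[\,]}(\mathcal F,\varepsilon,d_P)\le b_0^2\varepsilon^{-2r_0}$. In this case put $\gamma_0=(1-r_0)/(2r_0)$.*

A *bridge* is a centered Gaussian process on $\mathcal F$ with covariance $P(fg)-P(f)P(g)$ and $d_P$-uniformly continuous paths. Under either hypothesis it exists by Dudley's entropy criterion [8]. It takes values in a separable Banach space, since $\mathcal F$ is totally bounded.

### 2.2 Strong approximations

Let $L(n)=\max(1,\log n)$. Our rate $\rho_n$ and the rate $w_n$ of [1] are as follows.

| | (VC) | (BR) |
|---|---|---|
| $\rho_n$ | $n^{-1/(2+\nu_0)}L(n)^{9/2}$ | $L(n)^{-\gamma_0}$ |
| $w_n$ | $\big(b_n^5(\log n)^2/n\big)^{1/(2+5\nu_0)}\big(\log (n/b_n^5)\big)^{5\nu_0/(4+10\nu_0)}$ | $\big(\log (n/b_n^5)\big)^{-\gamma_0}$ |

As in [1], $v_n$ denotes the value of $w_n$ for $b_n=1$.

**Theorem 2.1.** *Let (1.1) hold and let $\mathcal F$ be as in Section 2.1. The sample and the weights can be defined on one probability space with mutually independent bridges $\mathbb G_{i,j}$, $i\ge1$, $j\ge0$, so that the following holds. For each $\theta>0$ there is $C_\theta$ such that, for all $n\ge1$ and $j\ge0$,*

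$$\mathbb P\Big(\frac1{\sqrt n}\max_{1\le k\le n}\Big\|\sqrt k\,\alpha_{k,j}-\sum_{i\le k}\mathbb G_{i,j}\Big\|_{\mathcal F}>C_\theta\rho_n\Big)\le n^{-\theta}. \tag{2.1}$$

*Moreover, the family $(\mathbb G_{i,j})_{i,j\ge1}$ is independent of the sample.*

Put $\mathbb G^*_{n,j}=n^{-1/2}\sum_{i\le n}\mathbb G_{i,j}$. For each $n$, the processes $\mathbb G^*_{n,j}$, $j\ge 0$, are mutually independent bridges.

**Theorem 2.2.** *In the setting of Theorem 2.1, for all $\theta>0$ and $n,b\ge1$,*

$$\mathbb P\Big(\max_{0\le j\le b}\|\alpha_{n,j}-\mathbb G^*_{n,j}\|_{\mathcal F}>C_\theta\rho_n\Big)\le(b+1)n^{-\theta}. \tag{2.2}$$

*In particular, if $b_n\ge1$ and $b_n/n^{1/5}\to0$, then for all large $n$,*

$$\mathbb P\Big(\max_{0\le j\le b_n}\|\alpha_{n,j}-\mathbb G^*_{n,j}\|_{\mathcal F}>C_{\theta+1}w_n\Big)\le n^{-\theta}. \tag{2.3}$$

**Comments.** Inequality (2.3) is Theorem 2.2 of [1]. Since $\rho_n\le v_n$ for large $n$, the cases $j=0,1$ above also give all three assertions of Theorem 2.1 of [1], including the two sequential ones. For comparison, the sequential rates stated in [4, Theorems 1 and 2] are slower than $v_n$. By (2.2), polynomial growth of $b_n$ changes only the constant. We do not claim that $\rho_n$ is optimal.

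### 2.3 A coupling in finite dimension

We write $|\cdot|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $|\cdot|_\infty$ for the maximum norm. We set $\|\eta\|_p=(\mathbb E|\eta|^p)^{1/p}$. Both theorems come from the next statement, which needs no assumption on the covariance.

**Proposition 1.** *Let $(Y_i,V_i)$, $i\le n$, be independent pairs, with $Y_i$ in any measurable space and $V_i\in\mathbb R^d$. Suppose that $|V_i|\le\beta$ and $\mathbb E(V_i|Y_i)=0$, and put $S=\sum_iV_i$. Let $U$ be uniform on $[0,1]$ and independent of the pairs. There is a measurable function $G$ of the pairs and $U$ such that:*

1. *$G$ is centered Gaussian with the covariance of $S$, and is independent of $(Y_1,\dots,Y_n)$;*
2. *$\big\||S-G|_\infty\big\|_p\le C\beta p^3$ for all $p\ge2L(\max(n,d))$, where $C$ is absolute.*

## 3 Proofs

The letter $C$ denotes constants that may change from line to line. They are absolute in Sections 3.1 and 3.2. Afterwards they may depend on $M_Z$, $M_{\mathcal F}$ and the constants in (VC) or (BR).

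### 3.1 Classical tools

Bounding a maximum of $p$-th powers by their sum gives

$$\Big\|\max_{r\le m}|\eta_r|\Big\|_p\le e\max_{r\le m}\|\eta_r\|_p,\qquad p\ge L(m). \tag{3.1}$$

Besides basic probability and Itô calculus, we use four standard facts.

**Transfer** [15, Theorem 6.10]. Let $(\zeta',\eta')$ be a random pair with $\eta'$ in a Polish space. There is a measurable $\psi$ such that $(\zeta,\psi(\zeta,U))$ has the law of $(\zeta',\eta')$ whenever $\zeta$ has the law of $\zeta'$ and $U$ is uniform and independent of $\zeta$.

**Matrix Bernstein inequality** [20, Theorem 1.4]. If the $H_i$ are independent centered symmetric $m\times m$ matrices with $|H_i|\le a$ and $|\sum_i\mathbb EH_i^2|\le v$, then

$$\mathbb P\Big(\Big|\sum_iH_i\Big|\ge x\Big)\le2m\exp\Big(-\frac{x^2}{2v+2ax/3}\Big),\qquad x>0. \tag{3.2}$$

**Burkholder–Davis–Gundy inequality** [3, Proposition 4.2]. A real continuous $L^2$-bounded martingale with $M_0=0$ satisfies

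$$\|M_\infty\|_p\le C\sqrt p\,\big\|\langle M\rangle_\infty^{1/2}\big\|_p,\qquad p\ge2. \tag{3.3}$$

**Moments of empirical suprema.** Let the $\zeta_i$ be i.i.d. Let $\mathcal H$ be a countable class of centered functions bounded by $M$, with variances at most $\varepsilon^2<M^2$. Put $J=\int_0^\varepsilon\sqrt{1+\log N(s)}\,ds$, where $N(s)$ is either the uniform $L^2$ covering number or the $L^2$ bracketing number of $\mathcal H$. Then, for $p\ge2$,

$$\Big\|\sup_{h\in\mathcal H}\Big|\sum_{i\le n}h(\zeta_i)\Big|\Big\|_p\le C\Big(\sqrt n\,J+\frac{MJ^2}{\varepsilon^2}+\varepsilon\sqrt{np}+Mp\Big). \tag{3.4}$$

The first two terms bound the expectation, by [22, Theorem 2.1] or [21, Lemma 3.4.2]. The last two come from Talagrand's inequality in the moment form of [13, Proposition 3.1].

### 3.2 Proof of Proposition 1

Step 1 writes one vector as a stochastic integral. Step 2 compares two matrix square roots. Step 3 defines $G$, and Step 4 bounds the error.

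**Step 1.** We embed a law by moving along segments at unit speed.

**Lemma 1.** *Let $\mu$ be a centered law on the closed unit ball of $\mathbb R^m$, and let $B$ be a real Brownian motion. There are a stopping time $\tau$ and a progressive $\mathbb R^m$-valued process $u$, both depending measurably on $\mu$, such that*

$$|u_t|=\mathbf 1_{\{t<\tau\}},\qquad \int_0^\infty u_t\,dB_t\sim\mu,\qquad \mathbb P(\tau>t)\le2^{1-t/2}.$$

*Proof.* Enumerate the half-spaces $\{x_r\le q\}$, $r\le m$, $q\in\mathbb Q$, and let $\mathcal P_l$ be the partition generated by the first $l$ of them. We steer $M_t=\int_0^tu\,dB$ so that, at a stopping time $\tau_l$, it is at the $\mu$-barycenter of a random cell $K_l\in\mathcal P_l$ with $\mathbb P(K_l=K)=\mu(K)$.

Start from $\tau_0=0$ and $K_0=\mathbb R^m$. Suppose that the $l$-th half-space cuts $K_{l-1}$ into two parts of positive mass. Their barycenters are distinct, and $M_{\tau_{l-1}}$ is their average, weighted by the relative masses. Take for $u$ a unit vector along the segment joining them, until the time $\tau_l$ at which $M$ hits an endpoint. Let $K_l$ be the corresponding part. By optional stopping, each part is chosen with probability equal to its relative mass. If instead one part has zero mass, let $K_l$ be the other and put $\tau_l=\tau_{l-1}$.

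Set $\tau=\lim\tau_l$ and $u_t=0$ for $t\ge\tau$. The process $M$ stays in the unit ball, and $|M_t|^2-t\wedge\tau$ is a martingale. Hence the conditional mean of $(\tau-t)_+$ given the past at time $t$ is at most $1$. Markov's inequality gives $\mathbb P(\tau>t+2)\le\frac12\mathbb P(\tau>t)$, and the tail bound follows.

The vector $M_{\tau_l}$ has the law of the conditional expectation of the identity map given $\mathcal P_l$ under $\mu$. These partitions generate the Borel sets, so $M_\tau\sim\mu$ by martingale convergence. Finally, the construction uses $\mu$ only through the masses and barycenters of countably many cells, which gives measurability. $\square$

**Step 2.** The square root of a sum of independent rank one matrices fluctuates very little, whatever its mean.

**Lemma 2.** *Let $u_1,\dots,u_m$ be independent random vectors in the unit ball of $\mathbb R^m$. Put $A=\sum_iu_iu_i^\top$ and $\bar A=\mathbb EA$. For $p\ge2L(m)$,*

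$$\|A^{1/2}-\bar A^{1/2}\|_p\le Cp^{3/2}.$$

*Proof.* The formula $\sqrt x=\frac2\pi\int_0^\infty\frac{x}{x+s^2}ds$ gives

$$A^{1/2}-\bar A^{1/2}=\frac2\pi\int_0^\infty\Delta_s\,ds,\qquad \Delta_s=A(A+s^2I)^{-1}-\bar A(\bar A+s^2I)^{-1}.$$

Both terms of $\Delta_s$ are positive semidefinite with norm at most $\min(1,m/s^2)$. Thus $|\Delta_s|\le\min(1,m/s^2)$.

Fix $s>0$, and put $R=(\bar A+s^2I)^{-1/2}$ and $H=R(A-\bar A)R$. Since $(A+s^2I)^{-1}=R(I+H)^{-1}R$, we have

$$\Delta_s=(sR)\,H(I+H)^{-1}(sR).$$

As $|sR|\le1$, it follows that $|\Delta_s|\le2|H|$ whenever $|H|\le1/2$.

Now $H=\sum_iH_i$, where $H_i=y_iy_i^\top-\mathbb Ey_iy_i^\top$ and $y_i=Ru_i$. From $|y_i|\le1/s$ we get

$$|H_i|\le s^{-2},\qquad \sum_i\mathbb EH_i^2\preceq s^{-2}R\bar AR\preceq s^{-2}I.$$

By (3.2), for $0<x\le1$,

$$\mathbb P(|\Delta_s|>x)\le\mathbb P(|H|>x/2)\le2m\,e^{-s^2x^2/10}.$$

For $x>1$ the left side vanishes. Integrating the tail and using $(2m)^{1/p}\le e$ gives $\|\Delta_s\|_p\le C\sqrt p/s$. Therefore

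$$\|A^{1/2}-\bar A^{1/2}\|_p\le\int_0^1ds+\int_1^m\frac{C\sqrt p}{s}\,ds+\int_m^\infty\frac m{s^2}\,ds\le Cp^{3/2}.\qquad\square$$

**Step 3.** By scaling, and by adding zero vectors or zero coordinates, assume that $\beta=1$ and $n=d=m$. By transfer, it suffices to construct a copy of the pairs together with $G$ on some probability space.

Take $Y_1,\dots,Y_m$ and two $m$-dimensional Brownian motions $B,B'$, all independent. Use the filtration generated by $B,B'$ in which the $Y_i$ are known at time $0$. Apply Lemma 1 to the coordinate $B_i$ and to the conditional law of $V_i$ given $Y_i$. This gives times $\tau_i$ and processes $u_i$. The $u_i$ are independent, because $u_i$ depends only on $(Y_i,B_i)$. The pairs $(Y_i,\int_0^\infty u_{i,t}\,dB_{i,t})$ form the required copy.

Let $\Gamma_t$ be the matrix with columns $u_{i,t}$, and put

$$A_t=\Gamma_t\Gamma_t^\top=\sum_iu_{i,t}u_{i,t}^\top,\qquad \bar A_t=\mathbb EA_t .$$

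Let $\Pi_t$ be the orthogonal projection on the common range of $A_t$ and $\Gamma_t$. With $A_t^{-1/2}$ the pseudo-inverse of $A_t^{1/2}$, define $W_0=0$ and

$$dW_t=A_t^{-1/2}\Gamma_t\,dB_t+(I-\Pi_t)\,dB'_t .$$

The bracket of $W$ has derivative $\Pi_t+(I-\Pi_t)=I$. By Lévy's characterization, $W$ is a Brownian motion of the filtration. In particular it is independent of $(Y_i)_{i\le m}$.

Since $A_t^{1/2}dW_t=\Gamma_t\,dB_t$, we have $S=\int_0^\infty A_t^{1/2}dW_t$. Define

$$G=\int_0^\infty\bar A_t^{1/2}\,dW_t .$$

The integrand is deterministic, so $G$ is centered Gaussian and independent of $(Y_i)_{i\le m}$. By Itô's isometry, $S$ and $G$ both have covariance $\int_0^\infty\bar A_t\,dt$.

**Step 4.** Put $\delta_t=\|A_t^{1/2}-\bar A_t^{1/2}\|_p$. Lemma 2 gives $\delta_t\le Cp^{3/2}$. We also have $|A_t^{1/2}|\le\sum_i\mathbf 1_{\{\tau_i>t\}}$ and $|\bar A_t^{1/2}|\le\|A_t^{1/2}\|_2$, so Lemma 1 gives $\delta_t\le4m\,2^{-t/(2p)}$. Use the first bound for $t\le2p^2$ and the second afterwards. As $m^2\le e^p$,

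$$\int_0^\infty\delta_t^2\,dt\le Cp^5+Cm^2p\,4^{-p}\le Cp^5 .$$

Each coordinate of $S-G$ is the terminal value of a continuous martingale with bracket at most $\int_0^\infty|A_t^{1/2}-\bar A_t^{1/2}|^2dt$. By (3.3) and Minkowski's inequality in $L^{p/2}$, its $L^p$ norm is at most

$$C\sqrt p\,\Big(\int_0^\infty\delta_t^2\,dt\Big)^{1/2}\le Cp^3 .$$

Inequality (3.1) completes the proof of Proposition 1. $\square$

### 3.3 Decomposition of $\alpha_{n,j}$

Bounded pointwise convergence implies convergence in $d_P$. Hence the suprema in Section 2 can be taken over $\tilde{\mathcal F}$, and a bridge on $\tilde{\mathcal F}$ extends uniquely to $\mathcal F$. We may thus assume that $\mathcal F$ is countable and, by scaling, that $M_{\mathcal F}\le1/2$.

Write $\bar f=f-P(f)$, so that $|\bar f|\le1$, and define

$$h_{i,0}(f)=\bar f(X_i),\qquad h_{i,j}(f)=(Z_{i,j}-1)\bar f(X_i),\quad j\ge1.$$

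Let $Y_{i,0}$ be constant and let $Y_{i,j}=X_i$ for $j\ge1$. By (1.1), for every $j\ge0$,

$$\mathbb E\big(h_{i,j}(f)\,\big|\,Y_{i,j}\big)=0,\qquad \mathbb E\,h_{i,j}(f)h_{i,j}(g)=P(fg)-P(f)P(g). \tag{3.5}$$

We first bound the oscillations of the sums of the $h_{i,j}$. Put

$$\omega_\varepsilon(x)=\sup\{|x(f)-x(g)|:\ d_P(f,g)\le\varepsilon\}.$$

Let $\Lambda(\varepsilon)=\log(e/\varepsilon)$ under (VC) and $\Lambda(\varepsilon)=\varepsilon^{-2r_0}$ under (BR).

**Lemma 3.** *For $j\ge0$, $0<\varepsilon\le1$ and $p\ge\max(2,\Lambda(\varepsilon))$,*

$$\Big\|\max_{k\le n}\omega_\varepsilon\Big(\sum_{i\le k}h_{i,j}\Big)\Big\|_p\le C(\varepsilon\sqrt{np}+p). \tag{3.6}$$

*The same bound holds with independent bridges in place of the $h_{i,j}$. Also, for all $p\ge2$,*

$$\Big\|\,\big\|\textstyle\sum_{i\le n}h_{i,j}\big\|_{\mathcal F}\Big\|_p\le Cp\sqrt n. \tag{3.7}$$

*Proof.* Consider the functions $\xi(z)\bar f(x)$ on $\mathcal X\times[0,M_Z]$, where $\xi=1$ if $j=0$ and $\xi(z)=z-1$ otherwise. They are bounded by $M_Z\ge1$ and satisfy

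$$|\xi\bar f-\xi\bar g|\le M_Z\big(|f-g|+P|f-g|\big).$$

If $Q$ has first marginal $Q'$, the right side has $L^2(Q)$ norm at most $2M_Z\,d_{(P+Q')/2}(f,g)$. If $f$ and $g$ lie in a bracket $[f_-,f_+]$, the right side is at most $M_Z(f_+-f_-+P(f_+-f_-))$. Fixing $g$, an $\varepsilon$-bracket thus yields a $4M_Z\varepsilon$-bracket.

So this class inherits (VC) or (BR), and so does the class of its differences, with other constants but the same $r_0$. For both classes $J\le C\varepsilon\sqrt{\Lambda(\varepsilon)}$.

By (3.5), $\xi\bar f-\xi\bar g$ has variance at most $d_P(f,g)^2$. Hence (3.4) gives the bound in (3.6) for $k=n$. Doob's inequality for nonnegative submartingales gives the maximum over $k$. Applying (3.4) to the functions $\xi\bar f$ with $\varepsilon=1$ gives (3.7).

Finally, divide the bound for $k=n$ by $\sqrt n$ and let $n\to\infty$. The central limit theorem on finite subsets of $\mathcal F$, Fatou's lemma and monotone convergence give $\|\omega_\varepsilon(\mathbb G)\|_p\le C\varepsilon\sqrt p$ for a bridge $\mathbb G$. A sum of $n$ independent bridges has the law of $\sqrt n\,\mathbb G$, and Doob's inequality applies again. $\square$

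Next we remove the normalization by $T_{k,j}$.

**Lemma 4.** *For $j\ge0$ and $p\ge2L(n)$,*

$$\Big\|\max_{k\le n}\big\|\sqrt k\,\alpha_{k,j}-\textstyle\sum_{i\le k}h_{i,j}\big\|_{\mathcal F}\Big\|_p\le Cp^{3/2}.$$

*Proof.* For $j=0$ the difference vanishes. For $j\ge1$, put $D_k=k-T_{k,j}$ and $\Sigma_k=\sum_{i\le k}(h_{i,0}+h_{i,j})$. Then $\Sigma_k(f)=T_{k,j}\mathbb P^*_{k,j}(\bar f)$, even when $T_{k,j}=0$. Hence

$$k\,\mathbb P^*_{k,j}(\bar f)=\Sigma_k(f)+D_k\mathbb P^*_{k,j}(\bar f).$$

Using this identity twice, and then $|\mathbb P^*_{k,j}(\bar f)|\le1$, we find

$$\Big|\sqrt k\,\alpha_{k,j}(f)-\sum_{i\le k}h_{i,j}(f)\Big|=\big|D_k\mathbb P^*_{k,j}(\bar f)\big|\le\frac{|D_k|}{k}\big(\|\Sigma_k\|_{\mathcal F}+|D_k|\big).$$

Hoeffding's inequality gives $\|D_k\|_{2p}\le C\sqrt{pk}$, and (3.7) bounds the $L^{2p}$ norm of $\|\Sigma_k\|_{\mathcal F}$ by $Cp\sqrt k$. We conclude by the Cauchy–Schwarz inequality and (3.1). $\square$

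### 3.4 Proof of Theorems 2.1 and 2.2

Split the indices $i$ into the blocks $\{\ell,\dots,2\ell-1\}$, $\ell=1,2,4,\dots$ Attach two uniform variables to each pair $(\ell,j)$, all independent of one another, of the sample and of the weights. Step 1 constructs the bridges of one pair $(\ell,j)$, and Step 2 checks independence. Steps 3 and 4 collect the errors, and Step 5 deduces Theorem 2.2.

**Step 1.** Fix $\ell=2^a$ and $j$. Choose an $\varepsilon_\ell$-net $\mathcal N\subset\mathcal F$ for $d_P$, with $N_\ell$ elements, where

$$\begin{aligned}
\varepsilon_\ell&=\ell^{-1/(2+\nu_0)},& N_\ell&\le C\ell\varepsilon_\ell^2&&\text{under (VC)},\\
\varepsilon_\ell&=\min\big\{1,(2b_0^2/L(\ell))^{1/(2r_0)}\big\},& N_\ell&\le C\sqrt\ell&&\text{under (BR)}.
\end{aligned}$$

Let $\mathcal I$ be the family of the $2\ell-1$ intervals obtained from the block by repeated halving, the block itself included. Each index belongs to $a+1$ of them. Each initial segment of the block is a disjoint union of at most $a+1$ of them. For $i$ in the block, set

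$$V_i=\big(\mathbf 1_{\{i\in I\}}h_{i,j}(f)\big)_{I\in\mathcal I,\,f\in\mathcal N},\qquad |V_i|\le M_Z\sqrt{(a+1)N_\ell}.$$

By (3.5), Proposition 1 applies to the pairs $(Y_{i,j},V_i)$ and the first uniform variable. It gives a Gaussian vector $G$, independent of the $Y_{i,j}$ of the block, with the covariance of

$$S=\Big(\sum_{i\in I}h_{i,j}(f)\Big)_{I\in\mathcal I,\,f\in\mathcal N}.$$

By (3.5) again, $G$ has the law of the same array of sums formed from $\ell$ independent bridges. Transfer therefore gives independent bridges $\mathbb G_{i,j}$, $\ell\le i<2\ell$, such that

$$G=\Big(\sum_{i\in I}\mathbb G_{i,j}(f)\Big)_{I\in\mathcal I,\,f\in\mathcal N}\quad a.s.$$

This group of bridges is a function of $G$ and the second uniform variable. It is thus also independent of the $Y_{i,j}$ of the block.

**Step 2.** The bridges with $j=0$ are independent, because different blocks use independent variables. They are measurable for the $\sigma$-field $\mathcal S$ generated by the sample and the uniform variables with $j=0$.

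Given $\mathcal S$, the groups $(\ell,j)$ with $j\ge1$ are independent, since they use disjoint sets of weights and uniform variables. The conditional law of one such group is its conditional law given the $X_i$ of its block. As $Y_{i,j}=X_i$, Step 1 shows that this is the law of $\ell$ independent bridges.

So the $\mathbb G_{i,j}$ with $j\ge1$ are independent bridges and are jointly independent of $\mathcal S$. This proves both independence assertions of Theorem 2.1.

**Step 3.** Under either hypothesis, $\Lambda(\varepsilon_\ell)\le CL(\ell)$ and $N_\ell\le C\ell$. Hence there is a constant $c_1\ge2$ such that every $p\ge c_1L(\ell)$ is admissible in Proposition 1 and Lemma 3, and satisfies $p\ge a+1$. Let

$$e_\ell=\max_{\ell\le k<2\ell}\Big\|\sum_{i=\ell}^k(h_{i,j}-\mathbb G_{i,j})\Big\|_{\mathcal F}.$$

On the net these partial sums are bounded by $(a+1)|S-G|_\infty$. Passing from the net to $\mathcal F$ adds the two oscillations bounded in Lemma 3. Thus, for $p\ge c_1L(\ell)$,

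$$\|e_\ell\|_p\le C\big(\sqrt{N_\ell}\,p^{9/2}+\varepsilon_\ell\sqrt{\ell p}\big)\le C\phi(\ell,p), \tag{3.8}$$

where

$$\phi(\ell,p)=\begin{cases}\ell^{1/2-1/(2+\nu_0)}\,p^{9/2}&\text{under (VC)},\\[2pt] \ell^{1/4}p^{9/2}+\sqrt{\ell p}\,L(\ell)^{-1/(2r_0)}&\text{under (BR)}.\end{cases}$$

**Step 4.** Given $n$ and $\theta$, take $p=\max(c_1,\theta)L(n)$. This one value of $p$ is admissible in (3.8) for all blocks with $\ell\le n$, and these blocks cover $\{1,\dots,n\}$.

Along $\ell=2^a$, the ratio of consecutive values of each term of $\phi(\ell,p)$ does not depend on $p$ and tends to a limit larger than $1$. So the sum of $\phi(\ell,p)$ over these blocks is at most $C\phi(n,p)$. Together with Lemma 4, this gives

$$\Big\|\max_{k\le n}\big\|\sqrt k\,\alpha_{k,j}-\textstyle\sum_{i\le k}\mathbb G_{i,j}\big\|_{\mathcal F}\Big\|_p\le Cp^{3/2}+C\phi(n,p)\le C'_\theta\sqrt n\,\rho_n .$$

Under (BR) we used $\frac12-\frac1{2r_0}=-\gamma_0$. By Markov's inequality, the maximum exceeds $eC'_\theta\sqrt n\,\rho_n$ with probability at most $e^{-p}\le n^{-\theta}$. Theorem 2.1 is proved.

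**Step 5.** Taking $k=n$ in (2.1) and summing over $0\le j\le b$ gives (2.2).

Suppose now that $b_n/n^{1/5}\to0$. For large $n$ we have $b_n+1\le n$ and $1\le\log(n/b_n^5)\le\log n$. Under (BR) this gives $w_n\ge\rho_n$. Under (VC) it gives $w_n\ge n^{-1/(2+5\nu_0)}$, which exceeds $\rho_n$ for large $n$ because $\nu_0>0$. Hence (2.3) follows from (2.2) with $\theta+1$ in place of $\theta$. $\square$
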